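# Martingale Couplings and the Effective Size of a Sample with Surreplacement

Claude

*Autonomous unpublished manuscript*

**Abstract:** In sampling with "surreplacement", each individual drawn from a population of size $N$ is replaced by $d\ge2$ copies of itself. The mean of $n$ such draws is known to dominate, in the convex order, the mean of $n$ draws with replacement, so bounds for independent sums do not pass to it. We ask for the largest $m$ such that, for every population of size $N$, it is *dominated by* the mean of $m$ draws with replacement. For fixed $d$, as $n$ and $N$ tend to infinity at arbitrary rates, the answer is asymptotic to
$$n\,\min\left\{d-\sqrt{d^2-d},\ \frac{\log\bigl(1+N/((d-1)n)\bigr)}{\log N}\right\}.$$
For $n=\infty$ (the Bayesian bootstrap, when $d=2$) we also find lower-order terms. If $n\ge N$, and an additive error $N^{-\gamma}$ with fixed $\gamma>1$ is allowed for convex functions with values in $[0,1]$, then $\log N$ is replaced by $\log\log N$.

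## 1. Introduction

The following theorem collects results of Hoeffding [H, Theorem 4], of Luh and Pippenger [L2, Proposition 3.2], and of Ben-Hamou, Peres and Salez [B, Theorem 3]. We write $S\le_{\rm C}T$ if ${\rm Ex}[f(S)]\le{\rm Ex}[f(T)]$ for every convex $f$. This holds if and only if there is a *martingale coupling*, that is, a joint distribution for $S$ and $T$ under which ${\rm Ex}[T\mid S]=S$.

*Theorem 1.1:* (Hoeffding; Luh and Pippenger; Ben-Hamou, Peres and Salez) Draw $n$ times from a population of real values $c_1,\ldots,c_N$, replacing each individual drawn by a total of $d$ copies of itself. The sum of the values drawn increases with $d=0,1,2,\ldots$ in the order $\le_{\rm C}$. (For $d=0$ we need $n\le N$.)

The case $d=1$ is that of independent draws. Thus every bound for independent sums that is obtained from a convex function holds also for $d=0$. For $d\ge2$, which Luh and Pippenger call *surreplacement*, the comparison points the wrong way for this purpose. Our goal is to reverse it by using fewer independent draws, and to find how many can be kept.

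Let $N\ge d\ge2$. Let $\bar S_n$ be the mean of $n$ draws with surreplacement, and let $\bar T_m$ be the mean of $m$ draws with replacement. We allow $n=\infty$, with $\bar S_\infty$ the almost sure limit of $\bar S_n$. We shall call $m$ *admissible* if $\bar S_n\le_{\rm C}\bar T_m$ for every population of size $N$. Set
$$\beta=\frac1{d-1},\qquad \alpha=N\beta,\qquad \Lambda=n\log\Bigl(1+\frac{\alpha-1}{n}\Bigr),\qquad \rho_d=d-\sqrt{d^2-d}.$$
The quantity $\Lambda$ increases with $n$ to $\alpha-1$, which is its value for $n=\infty$. In particular $\Lambda<N$. We also have $1/2<\rho_d\le2-\sqrt2$.

By Jensen's inequality, $m=1$ is admissible. If $m$ is admissible then so is every $m'<m$, since ${\rm Ex}[\bar T_{m'}\mid\bar T_m]=\bar T_m$. Comparing variances shows that an admissible $m$ is at most $n(\alpha+1)/(n+\alpha)$. So there is a largest admissible value $m^*$, which we shall call the *effective size* of the sample.

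*Theorem 1.2:* Fix $d\ge2$. As $n$ and $N$ tend to infinity in any manner (with $n=\infty$ allowed),
$$m^*\sim\min\left\{\rho_d\,n,\ \frac{\Lambda}{\log N}\right\}.$$

Take $d=2$ and $n\sim N^a$ with $0<a<1$, for example. The variances suggest that $m^*\sim n$. In fact $m^*\sim(2-\sqrt2)\,n$ for $a\le\sqrt2-1$, and $m^*\sim(1-a)\,n$ for larger $a$.

For $d=2$, the variable $\bar S_\infty$ is the mean under Rubin's Bayesian bootstrap [R]. The next theorem therefore tells us when the $m$-out-of-$N$ bootstrap is at least as dispersed as the Bayesian bootstrap, for all data and all convex losses.

*Theorem 1.3:* Fix $d\ge2$ and let $n=\infty$. As $N\to\infty$,
$$m^*=\frac{N}{(d-1)\bigl(\log N-\log\log N+\log2-2+o(1)\bigr)}.$$

If a polynomially small error is tolerated, the loss is smaller but is still unbounded.

*Theorem 1.4:* Fix $d\ge2$ and $\gamma>1$. Let $m^*_\gamma$ be the largest $m$ such that
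$${\rm Ex}[f(\bar S_n)]\le{\rm Ex}[f(\bar T_m)]+N^{-\gamma}$$
for every population of size $N$ and every convex $f$ that maps the convex hull of the population into $[0,1]$. As $N\to\infty$, uniformly for $N\le n\le\infty$,
$$m^*_\gamma\sim\frac{\Lambda}{\log\log N}.$$

Our construction also gives an explicit bound for all values of the parameters.

*Proposition 1.1:* For all $N\ge d\ge2$ and $1\le n\le\infty$, every positive integer $m\le\Lambda/(3\log 2N)$ is admissible.

All our lower bounds on sample sizes come from couplings that ignore the values $c_i$, so they hold equally for populations of vectors or matrices. All our upper bounds use only populations of zeros and ones.

To see how a tail bound is transferred, let a fraction $p$ of the population be ones and the rest zeros. Let $m$ be admissible. Taking $f(v)=e^{uv}$ and optimizing over $u$, as in [H], gives
$$\Pr[\bar S_n\ge x]\le\left(\Bigl(\frac px\Bigr)^{x}\Bigl(\frac{1-p}{1-x}\Bigr)^{1-x}\right)^{m}\qquad(p<x<1).\tag{1.1}$$
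We shall see that the validity of (1.1) for all such populations already forces $m\le(1+o(1))\Lambda/\log N$.

The closest earlier comparisons known to us are Theorem 1.1 and the theorem of Letac and Piccioni [L1] that the mean of a Dirichlet process decreases in the convex order as its concentration parameter increases. Neither gives an admissible $m>1$. For particular convex functions no logarithm need be lost, as the sub-Gaussian bounds of Marchal and Arbel [M1] show. Our question concerns all convex functions at once. The idea of comparing symmetric sampling plans by majorization is classical; see Karlin [K] and Marshall, Olkin and Arnold [M2, Chapter 12].

Section 2 constructs the coupling and proves Proposition 1.1. Sections 3, 4 and 5 prove Theorems 1.2, 1.3 and 1.4.

## 2. The Coupling

Let $W_i$ be the number of times that individual $i$, or a copy of it, appears in $n$ draws with surreplacement, and let $P_i=W_i/n$. For $n=\infty$, the limiting vector $P$ has the Dirichlet distribution with all parameters equal to $\beta$. Let $M_i$ be the number of times that $i$ appears in $m$ draws with replacement. Thus $\bar S_n=\sum_i c_iP_i$ and $\bar T_m=\sum_i c_iM_i/m$.

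We write $x\prec y$ if the vectors $x$ and $y$ have the same sum and, for each $j$, the $j$ largest entries of $x$ have sum at most that of the $j$ largest entries of $y$. Rado's theorem [M2] says that $x$ is then a convex combination of rearrangements of $y$. Define
$$Z_t=\sum_i(mP_i-t)_+,\qquad Z=Z_1,$$
$$a_k={\rm Ex}\bigl[\min\{(Z-k+1)_+,1\}\bigr],\qquad q_k=\Pr\bigl[\max_iM_i>k\bigr].$$
Note that $0\le Z\le m-1$ and $a_k\le\Pr[Z>k-1]$.

*Proposition 2.1:* Suppose that $m\le N$ and that $a_k\le q_k$ for $1\le k\le m-1$. Then there is a coupling with ${\rm Ex}[M\mid P]=mP$, and so $m$ is admissible.

*Proof:* For an integer $0\le k\le m-1$, let $h_k=(k+1,1,\ldots,1,0,\ldots,0)$ have length $N$ and sum $m$. Define $h_z$ for real $z\in[0,m-1]$ by linear interpolation. The $j$ largest entries of $h_z$ have sum $\min\{z+j,m\}$.

The $j$ largest entries of $mP$ have sum at most $\min\{Z+j,m\}$, so $mP\prec h_Z$. Since $M$ has integer entries, $h_k\prec M$ whenever $\max_iM_i\ge k+1$.

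Starting from $mP$, we take three steps, each with conditional mean equal to its starting point.

1. By Rado's theorem, move to a random rearrangement of $h_Z$.
2. Round $Z$ without bias to $K\in\{\lfloor Z\rfloor,\lceil Z\rceil\}$, and move to the same rearrangement of $h_K$.
3. Since $\Pr[K\ge k]=a_k\le q_k$, we can choose, given $K$, a vector $M'$ whose unconditional distribution is that of $M$ and which satisfies $\max_iM'_i\ge K+1$. By Rado's theorem, move to a random rearrangement of $M'$.

Finally, apply one independent uniform permutation to both the first and the last vector. This preserves the martingale property. It preserves the distribution of $mP$, which is exchangeable, and it gives the last vector the distribution of $M$. ∎

To apply this proposition we need estimates for $P$ and for $M$. Inequalities between vectors are meant entrywise, and $|u|=\sum_iu_i$.

*Lemma 2.2:* For every $u\in[0,\infty)^N$,
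$$\Pr[P\ge u]\le e^{-\Lambda|u|},\tag{2.1}$$
and if $n=\infty$ then
$$\Pr[P\ge u]\le(1-|u|)_+^{\Lambda}.\tag{2.2}$$
Furthermore, $B=P_1+\cdots+P_{d-1}$ satisfies
$$\Pr[B\ge x]\ge\exp\Bigl(-\Lambda\,\frac{x+1/n}{1-x}\Bigr)\qquad(0<x<1).\tag{2.3}$$

*Proof:* First let $n$ be finite, and put $g_b(j)=b(b+1)\cdots(b+j-1)/j!$. For $|w|=n$ we have $\Pr[W=w]=\prod_ig_\beta(w_i)/g_\alpha(n)$. Since $\beta\le1$, the function $g_\beta$ is nonincreasing. So for an integer vector $v\ge0$ with $|v|=t\le n$, the substitution $w\mapsto w-v$ gives
$$\Pr[W\ge v]\le\frac{g_\alpha(n-t)}{g_\alpha(n)}=\prod_{j=0}^{t-1}\Bigl(1+\frac{\alpha-1}{n-j}\Bigr)^{-1}\le e^{-\Lambda t/n}.$$
If $t>n$ the probability is zero. Taking $v_i=\lceil nu_i\rceil$ proves (2.1).

Since $(d-1)\beta=1$ and $g_1\equiv1$, we have $\Pr[nB=t]=g_{\alpha-1}(n-t)/g_\alpha(n)$. Hence $\Pr[nB\ge t]$ equals the product displayed above. For $t=\lceil nx\rceil$, each $n-j$ in the product is at least $n(1-x)$. By Bernoulli's inequality each factor is then at least $e^{-\Lambda/(n(1-x))}$, which proves (2.3).

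Now let $n=\infty$, so that $P$ has density proportional to $\prod_ix_i^{\beta-1}$. For $|u|<1$, substitute $x=u+(1-|u|)y$ and use $x_i^{\beta-1}\le((1-|u|)y_i)^{\beta-1}$. Together with the Jacobian, this produces $1-|u|$ to the power $N(\beta-1)+N-1=\Lambda$. This proves (2.2), and hence (2.1). Finally, $\Pr[B\ge x]=(1-x)^\Lambda$, which implies (2.3). ∎

*Lemma 2.3:* Let $X$ be a random vector in $[0,\infty)^N$ with $\Pr[X\ge u]\le\kappa e^{-L|u|}$ for all $u\ge0$. Let $\xi$ be exponentially distributed with rate $L$. If $\phi$ is nonnegative, nondecreasing and right-continuous, then
$${\rm Ex}\Bigl[\prod_i\phi(X_i)\Bigr]\le\kappa\,{\rm Ex}[\phi(\xi)]^N.$$

*Proof:* Write $\phi(x)=\nu([0,x])$ for a measure $\nu$. By Fubini's theorem, the left side is $\int\Pr[X\ge u]\,d\nu^N(u)$, and ${\rm Ex}[\phi(\xi)]=\int e^{-Lu}\,d\nu(u)$. ∎

Let $1\le L\le\Lambda/m$ and $t\ge1$. By (2.1), the lemma applies to $X=mP$ with $\kappa=1$. Take $\phi(x)=1$ for $x<t$ and $\phi(x)=1+e^{(L-1)(x-t)}$ for $x\ge t$. Then ${\rm Ex}[\phi(\xi)]=1+Le^{-Lt}$, and $\prod_i\phi(X_i)-1\ge e^{(L-1)Z_t}$ whenever $Z_t>0$. Markov's inequality gives
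$$\Pr[Z_t>y]\le e^{-(L-1)y}\bigl(\exp(NLe^{-Lt})-1\bigr)\qquad(y\ge0).\tag{2.4}$$
Since $e^x-1\le2x$ on $[0,1]$, it follows that
$$a_k\le NL\,e^{-(L-1)k}\qquad\text{if }NLe^{-L}\le1.\tag{2.5}$$

We turn to $M$, with $m\le N$ and $1\le k\le m-1$. Let $Q_k$ be the number of $i$ with $M_i>k$. Then
$${\rm Ex}[Q_k]\ge N\Pr[M_1=k+1]\ge r_k,\qquad\text{where }r_k=\Bigl(1-\frac mN\Bigr)\binom m{k+1}N^{-k}.$$
The entries of a multinomial vector are negatively associated (Joag-Dev and Proschan [J]). In particular, ${\rm Ex}[\prod_i\psi(M_i)]\le\prod_i{\rm Ex}[\psi(M_i)]$ for nonnegative nonincreasing $\psi$. Hence ${\rm Ex}[s^{Q_k}]\le e^{-(1-s)r_k}$ for $0\le s\le1$. The choices $s=0$ and $s=1/2$ yield
$$q_k\ge1-e^{-r_k}\ge\tfrac12\min\{1,r_k\},\qquad \Pr[Q_k\le r_k/2]\le e^{-r_k/8}.\tag{2.6}$$
Also $q_k\ge N^{-k}$, which is the probability that the first $k+1$ draws agree.

*Proof of Proposition 1.1:* Take $L=3\log2N$, so that $e^{-L}=1/(8N^3)$ and $eL\le8N$. By (2.5),
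$$a_k\le N^{-k}\cdot NL\Bigl(\frac e{8N^2}\Bigr)^k\le N^{-k}\le q_k,$$
and Proposition 2.1 applies. ∎

## 3. Proof of Theorem 1.2

Let $\mu=\min\{\rho_dn,\Lambda/\log N\}$. For fixed $n$ we have $\Lambda/\log N\to n$ as $N\to\infty$. Since $\Lambda$ increases with $n$, it follows that $\mu\to\infty$ when $n$ and $N$ both do.

We begin with the upper bounds. Consider the population with $d-1$ ones and all other values zero, so that $\bar S_n=B$ and $p=1/\alpha$. Fix $x\in(0,1)$. The right side of (1.1) is at most $(2\alpha^{-x})^m$, so comparison with (2.3) gives
$$m\,(x\log\alpha-\log2)\le\Lambda\,\frac{x+1/n}{1-x}.$$
Since $\log\alpha\sim\log N$ and $x$ may be arbitrarily small, $m^*\le(1+o(1))\Lambda/\log N$.

We must also show that $m^*\le(\rho_d+o(1))n$ when $\rho_dn\le\Lambda/\log N$. In this case $n=O(N^{1-\rho_d})=o(N)$. Fix $\rho\in(\rho_d,1)$ and let $m=\lceil\rho n\rceil$. Take the population $(1,0,\ldots,0)$ and the function $f(x)=(mx-1)_+$. By exchangeability of the draws,
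$$\Pr[W_1=2]=\binom n2\frac{d}{N(N+d-1)}\bigl(1-O(n/N)\bigr).$$
Therefore
$${\rm Ex}[f(\bar S_n)]\ge\bigl(d(2\rho-1)-o(1)\bigr)\frac{n^2}{2N^2},\qquad 
{\rm Ex}[f(\bar T_m)]\le{\rm Ex}\Bigl[\binom{M_1}2\Bigr]=\bigl(\rho^2+o(1)\bigr)\frac{n^2}{2N^2}.$$
The roots of $\rho^2=d(2\rho-1)$ are $d\pm\sqrt{d^2-d}$, and $\rho$ lies between them. Thus $d(2\rho-1)>\rho^2$, and $m$ is eventually not admissible. This proves that $m^*\le(1+o(1))\mu$.

For the lower bound, fix $0<\varepsilon\le1/4$ and let $m=\lfloor(1-\varepsilon)\mu\rfloor$. Then $m\to\infty$ and $m=o(N)$. We may use (2.5) with $L=(1+\varepsilon)\log N$. For large $N$ and all $k\ge1$, it gives
$$a_k\le N^{1-k}(eLN^{-\varepsilon})^k\le N^{1-k-\varepsilon k/2}.\tag{3.1}$$
We shall verify that $a_k\le q_k$ in three cases.

*Case 1: $k\ge2/\varepsilon$.* Here (3.1) gives $a_k\le N^{-k}\le q_k$.

*Case 2: $\binom m{k+1}\ge N^{1-\varepsilon/4}$.* Here (2.6) gives $q_k\ge\frac14N^{1-k-\varepsilon/4}$, which exceeds the bound (3.1) for large $N$.

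*Case 3: $k<2/\varepsilon$ and $\binom m{k+1}<N^{1-\varepsilon/4}$.* Now $k$ is bounded, so $m^{k+1}=o(N)$, and in particular $m=o(\sqrt N)$. If $n\ge\sqrt N$ we would have $\mu\ge(1/2-o(1))\sqrt N$, so $n<\sqrt N$. It follows that $\mu\ge(1/2-o(1))n$. Thus $\rho=m/n$ eventually satisfies
$$1/3\le\rho\le(1-\varepsilon)\rho_d<2/3.$$
Since $r_k\to0$, (2.6) gives
$$q_k\ge(1-o(1))\binom m{k+1}N^{-k}.\tag{3.2}$$

Suppose that $k\ge2$. Let $J=\sum_i(W_i-1)_+$ be the number of draws that repeat an earlier individual. If $Z>0$ then $Z\le\rho(J+1)-1$. So $Z>k-1$ implies $J+1>k/\rho\ge k+1$, that is, $J\ge k+1$. Given the past, each draw is a repeat with probability at most $dn/N$. Hence
$$a_k\le\binom n{k+1}\Bigl(\frac{dn}N\Bigr)^{k+1}.$$
By (3.2) and the inequality $n\le3m$, we obtain $a_k/q_k=O(m^{k+1}/N)=o(1)$.

Suppose finally that $k=1$. For integers $w\ge0$ we have $(\rho w-1)_+\le(2\rho-1)_+\binom w2+\binom w3$. Also ${\rm Ex}\bigl[\binom{W_1}2\bigr]\le dn^2/(2N^2)$ and ${\rm Ex}\bigl[\binom{W_1}3\bigr]=O(n^3/N^3)$. Thus
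$$a_1\le{\rm Ex}[Z]\le\bigl(d(2\rho-1)_++o(1)\bigr)\frac{n^2}{2N},\qquad q_1\ge\bigl(\rho^2-o(1)\bigr)\frac{n^2}{2N}.$$
The function $\rho^2-d(2\rho-1)_+$ has a positive minimum on $[1/3,(1-\varepsilon)\rho_d]$, so eventually $a_1\le q_1$.

By Proposition 2.1, $m$ is admissible. Since $\varepsilon$ may be arbitrarily small, the proof is complete. ∎

## 4. Proof of Theorem 1.3

In this section $n=\infty$ and $\Lambda=\alpha-1$. Put $\lambda=\log N-\log\log N+\log2-2$. Since $m^*\to\infty$, it suffices to show that $\Lambda/m^*=\lambda+o(1)$. For $0<x<1$ define
$$\ell(x)=-\log(1-x),\qquad I(x)=x\log(Nx)+(1-x)\log(1-x),$$
$$R(x)=\frac{I(x)}{\ell(x)}=\frac{x}{\ell(x)}\log(Nx)-1+x.$$
We claim that
$$R(2/\log N)=\lambda+o(1)\qquad\text{and}\qquad\sup_xR(x)\le\lambda+o(1).\tag{4.1}$$
The first statement follows from $x/\ell(x)=1-x/2+O(x^2)$. For the second we use $0<x/\ell(x)\le1-x/2$. If $x\le(\log N)^{-2}$, then $R(x)\le\log N-2\log\log N$. Otherwise, with $b=\log N-2\log\log N-2$,
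$$R(x)\le\log N-1+\log x-bx/2\le\log N-2+\log(2/b)=\lambda+o(1).$$

For the upper bound on $m^*$, take the population $(1,0,\ldots,0)$, and let $x=2/\log N$. The density of $P_1$ is $v^{\beta-1}(1-v)^{\alpha-\beta-1}$ divided by its integral. This integral is at most $1/\beta$, so the density is at least $\beta(1-v)^\Lambda$. If $m$ is admissible, then by the Chernoff bound for $M_1$,
$$\frac{\beta(1-x)^{\Lambda+2}}{(\Lambda+1)(\Lambda+2)}\le{\rm Ex}[(P_1-x)_+]\le{\rm Ex}[(M_1/m-x)_+]\le\Pr[M_1\ge mx]\le e^{-mI(x)}.$$
Taking logarithms and dividing by $\ell(x)$ gives $mR(x)\le\Lambda+O(\log^2N)$. By (4.1), $\Lambda/m\ge\lambda-o(1)$.

For the lower bound, fix $\varepsilon>0$. Let $m=\lfloor\Lambda/(\lambda+\varepsilon)\rfloor$ and $L=\Lambda/m=\lambda+\varepsilon+o(1)$. Since $e^2/2<4$, we have $Ne^{-L}\le4L$ for large $N$. Again we shall verify that $a_k\le q_k$.

Suppose first that $k\le144$. Then $r_k=N^{1-o(1)}$, so $1-q_k\le\exp(-N^{1-o(1)})$. Write $P_i=G_i/G$, where the $G_i$ are independent gamma variables of shape $\beta$ and $G$ is their sum. If every $G_i\le L/2$ and $G\ge\alpha/2$, then $Z=0$. Since $\beta\le1$, we have $\Pr[G_i>t]\le e^{-t}$. Since ${\rm Ex}[e^{-G}]=2^{-\alpha}$, we have $\Pr[G<\alpha/2]\le(\sqrt e/2)^\alpha$. Therefore
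$$1-a_k\ge\Pr[Z=0]\ge(1-e^{-L/2})^N-(\sqrt e/2)^\alpha=\exp(-N^{1/2+o(1)}),$$
which exceeds $1-q_k$ for large $N$.

Now suppose that $y=k-1$ satisfies $144\le y\le m-2$. Put $x=y/m$ and $L'=L/(1-x)$. The concave function $\Lambda\log(1-t/m)$ lies below its tangent at $t=y$, so (2.2) gives
$$\Pr[mP\ge u]\le(1-x)^\Lambda e^{L'y}\,e^{-L'|u|}.$$
Apply Lemma 2.3 with rate $L'$ and $\phi(t)=e^{s(t-1)_+}$, where $s=L'-L/\sqrt y>0$. Since $L'e^{-L'}\le Le^{-L}$,
$${\rm Ex}[\phi(\xi)]=1+\frac{se^{-L'}}{L'-s}\le1+e^{-L}\sqrt y.$$
Markov's inequality for $e^{sZ}$ now yields
$$a_k\le(1-x)^\Lambda\exp\bigl((L+Ne^{-L})\sqrt y\bigr)\le\exp\bigl(-Lm\ell(x)+5L\sqrt y\bigr).\tag{4.2}$$
As $m\ell(x)\ge y\ge144$, this is less than $1/2$. By (2.6), it remains to show that it is at most $r_k/2$.

We have $\binom m{y+2}\ge2m^{-2}\binom my$, and the entropy bound for binomial coefficients gives $\binom myN^{-y}\ge e^{-mI(x)}/(m+1)$. Hence, for large $N$,
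$$r_k/2\ge N^{-4}e^{-mI(x)}\ge\exp\bigl(-R(x)\,m\ell(x)-5L\bigr).$$
In view of (4.2) and $m\ell(x)\ge y$, it is enough to prove that
$$(L-R(x))\,y\ge5L(\sqrt y+1).\tag{4.3}$$
If $y\ge\log^3N$, this follows for large $N$ from $L-R(x)\ge\varepsilon/2$, which holds by (4.1). If $y<\log^3N$, then $1\le Nx=O(\log^4N)$, so $R(x)\le\log(Nx)\le L/2$. In this case (4.3) follows from $y\ge144$.

Thus $m$ is admissible, and $\Lambda/m^*\le\lambda+\varepsilon+o(1)$. ∎

We do not know whether the single population $(1,0,\ldots,0)$ determines $m^*$ exactly.

## 5. Proof of Theorem 1.4

Since $n\ge N$, we have $\Lambda=\Theta(N)$ and $\Lambda/n\le1$. Put $\tau=\log\log N$ and fix $0<\varepsilon<1$. As before, if the required inequality holds for $m$, then it holds for all smaller values.

For the upper bound, let $m=\lceil(1+\varepsilon)\Lambda/\tau\rceil$ and $k=\lceil(\gamma-1)(\log N)/\tau\rceil$. Take the population with $d-1$ ones and all other values zero, and let $f(x)=(x-k/m)_+$. By (2.3),
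$${\rm Ex}[f(\bar S_n)]\ge\frac1m\Pr\Bigl[B\ge\frac{k+1}m\Bigr]\ge N^{-1-(\gamma-1)/(1+\varepsilon)-o(1)}.$$
On the other hand, $(j-k)_+\le\binom j{k+1}$ for integers $j\ge0$, and $m\le\alpha$ for large $N$. Therefore
$${\rm Ex}[f(\bar T_m)]\le\frac1m\binom m{k+1}\alpha^{-k-1}\le\frac1{m\,(k+1)!}=N^{-\gamma+o(1)}.$$
The difference eventually exceeds $N^{-\gamma}$, so $m^*_\gamma<m$.

For the lower bound, let $L=(1+\varepsilon)\tau$ and $m=\lfloor\Lambda/L\rfloor$. We shall couple $P$ and $M$ so that $mP\prec M$, except with probability $o(N^{-\gamma})$. This is sufficient. Indeed, let $F(x)$ be the average of $f(\sum_ic_{\sigma(i)}x_i/m)$ over all permutations $\sigma$. By exchangeability, ${\rm Ex}[F(mP)]={\rm Ex}[f(\bar S_n)]$ and ${\rm Ex}[F(M)]={\rm Ex}[f(\bar T_m)]$. Both $F(mP)$ and $F(M)$ lie in $[0,1]$, and Rado's theorem gives $F(mP)\le F(M)$ whenever $mP\prec M$.

By the Hardy–Littlewood–Pólya criterion [M2], $mP\prec M$ if
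$$Z_t\le\sum_i(M_i-t)_+\tag{5.1}$$
for all $t\ge0$. There is equality at $t=0$. The left side is convex in $t$, and the right side is linear between integers. So we need only consider integers $t\ge1$. Set
$$t_0=\Bigl\lceil\frac{\log N}{(1+\varepsilon/2)\tau}\Bigr\rceil,\qquad t_1=\lceil\log N\rceil.$$

Let $N$ be large and $1\le t\le t_1$. Then
$$r_t\ge\frac N2\Bigl(\frac m{N(t+1)}\Bigr)^{t+1}\ge Ne^{-(1+\varepsilon/4)\tau t},$$
because $N/m=O(\tau)$ and $(t+1)\log(t+1)\le t\log(t+1)+t\le t(\tau+2)$. It follows that $r_t\ge N^c$ for $t\le t_0$, where $c>0$ depends only on $\varepsilon$. We also have, uniformly for $1\le t\le t_1$,
$$NLe^{-(L-1)t}=o(r_t),\qquad\text{and}\qquad NLe^{-Lt_0}=o(1).\tag{5.2}$$

Consider first $t\le t_0$. By (2.4) and (5.2), $\Pr[Z_t>r_t/2]\le e^{-r_t}$. By (2.6), $\Pr[Q_t\le r_t/2]\le e^{-r_t/8}$. The right side of (5.1) is at least $Q_t$. Hence, under *any* coupling, (5.1) holds for all $t\le t_0$, except with probability at most $2t_0\exp(-N^c/8)$.

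We choose the coupling to take care of larger $t$. For integers $t_0\le k\le t_1$, (2.4), (5.2) and (2.6) give
$$\Pr[Z_{t_0}>k-t_0]\le2NLe^{-Lt_0}e^{-(L-1)(k-t_0)}\le\tfrac12\min\{1,r_k\}\le q_k.$$
We can therefore couple $P$ and $M$ so that
$$\min\bigl\{\lceil Z_{t_0}\rceil,\ t_1-t_0\bigr\}\le\bigl(\max_iM_i-t_0\bigr)_+.$$
Moreover, $\Pr[Z_{t_0}>t_1-t_0]\le2NLe^{-(L-1)t_1}=o(N^{-\gamma})$. Outside this event, every $t>t_0$ satisfies
$$Z_t\le\bigl(Z_{t_0}-(t-t_0)\bigr)_+\le\bigl(\max_iM_i-t\bigr)_+,$$
which implies (5.1). Thus $m^*_\gamma\ge m$ for large $N$. Since $\varepsilon$ may be arbitrarily small, the proof is complete. ∎

Theorems 1.2–1.4 keep $d$ fixed. Proposition 1.1 remains valid when $d$ grows with $N$, but we have not determined the effective size in that range.
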